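\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\epsilon\varepsilon
\let\phi\varphi

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Packing numbers govern uniform approximation by\\ Random Vector Functional Link networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

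\begin{document}
\maketitle

\begin{abstract}
In a Random Vector Functional Link (RVFL) network the hidden layer is drawn at random and only the outer weights are fitted. For ReLU nodes with Gaussian weights and uniform biases, Salanevich and Schavemaker showed that roughly $(4e)^m(\ell R/\epsilon)^{2m+6+2/m}$ nodes approximate a given $\ell$-Lipschitz function uniformly to within $\epsilon$ on a convex body $K\subset\R^m$ of circumradius $R$. We prove that, for the same network and up to logarithms, $m^{3/2}(\ell R/\epsilon)\Pk(K,c\epsilon/\ell)$ nodes suffice, where $\Pk$ is the packing number. The constants are absolute, and one draw of the hidden layer serves all $\ell$-Lipschitz functions at once. Every $K$ needs at least $\frac12\Pk(K,3\epsilon/\ell)$ nodes, and there are convex bodies on which our upper bound, prefactor included, is attained up to logarithms. Thus RVFL networks suffer from the curse of dimensionality exactly when the packing numbers of the domain do. On the cross-polytope, for example, polynomially many nodes suffice at every fixed accuracy.
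\end{abstract}

\section{Introduction}

This paper asks how many nodes a Random Vector Functional Link (RVFL) network needs in order to approximate Lipschitz functions uniformly. Let $K\subset\R^m$ be compact, with circumcenter $p$ and circumradius $R>0$. By an RVFL on $K$ we mean a function
\[
N_n(x)=\sum_{j=1}^n a_j\rho(\ip{w_j}{x-p}+b_j),\qquad \rho(t)=\max\{t,0\},
\]
whose inner parameters are independent and distributed as
\begin{equation}\label{eq:law}
w_j\sim N(0,\sigma^2\Id_m),\qquad b_j\sim\mathrm{Unif}\bigl[-\sigma R\sqrt m,\sigma R\sqrt m\bigr]
\end{equation}
for some $\sigma>0$. This is the model of Salanevich and Schavemaker \cite{ss}, who write $N(0,\sigma I_m)$ with $\sigma$ acting as the standard deviation. Only the outer weights $a_j$ are fitted, which makes training a convex problem. In exchange, the hidden layer can adapt neither to the target nor to the shape of $K$.

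The Main Theorem of \cite{ss} approximates one given $\ell$-Lipschitz function on a convex body $K$ uniformly to within $\epsilon$. Apart from lower-order factors, it requires
\begin{equation}\label{eq:old}
n\geq 16^{d(K)}(4e)^m(\ell R/\epsilon)^{2(m+3+1/m)},
\end{equation}
where $d(K)\in[1,m]$. This is exponential in $m$ whatever the shape of $K$. We show that the relevant quantity is the packing number $\Pk(K,r)$, the largest number of points of $K$ at mutual distances at least $r$. For comparison with earlier work, we first state our result with the logarithmic factors hidden.

\begin{main}[short form]
There is an absolute constant $c>0$ with the following property. Let $K\subset\R^m$ be a convex body of circumradius $R$, and let $0<\epsilon\leq\ell R$. Up to an absolute constant and logarithmic factors,
\[
m^{3/2}\,\frac{\ell R}{\epsilon}\,\Pk(K,c\epsilon/\ell)
\]
nodes ensure that, with high probability, every $\ell$-Lipschitz $f:K\to\R$ admits outer weights with $\max_K|f-N_n|\leq\epsilon$.
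\end{main}

This strengthens \cite{ss} in four ways.
\begin{itemize}
\item \emph{Dimension.} Outside the packing number, the dependence on $m$ is polynomial. On the unit cross-polytope the necessary and sufficient width is $m^{\Theta(\ell^2/\epsilon^2)}$ for $3\leq\ell/\epsilon\leq m^{1/4}$.
\item \emph{Accuracy.} Even for the ball the bound is $(C\ell R/\epsilon)^{m+1}$ up to logarithms, so the exponent in \eqref{eq:old} is more than halved.
\item \emph{Uniformity.} One draw of the hidden layer works for all targets. The statement is nonasymptotic, and no output bias is needed.
\item \emph{Sharpness.} The packing number is a lower bound for every $K$ (Theorem \ref{thm:pack}), and neither the power of $m$ nor that of $\ell R/\epsilon$ can be lowered (Theorem \ref{thm:sharp}).
\end{itemize}
Convexity can be dropped if the packing number is raised to the power $1+\delta$ (Theorem \ref{thm:compact}). Our sharpness result concerns bounds that hold uniformly in $m$. We do not claim that $m+1$ is the best exponent in a fixed dimension, and for $m=1$ it is not. Our absolute constants are not optimized, so on the ball the gain over \eqref{eq:old} begins once $\ell R/\epsilon$ exceeds an absolute constant.

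Much of the related work measures the error in an integral norm. Needell et al.\ \cite{needell} and Hsu et al.\ \cite{hsu} bound the width of random networks in $L_2$. Liu, Mao and Xu \cite{lmx} obtain the optimal $L_2$ rates on Sobolev classes, up to a logarithm, with random ReLU$^k$ nodes. He and Tian \cite{ht} treat $L_p$ with $p<\infty$, using both deterministic and random nodes, and Fu and Wang \cite{fw} prove Sobolev rates for sigmoidal nodes. In these last three papers the dimension and the domain are fixed. In the uniform norm, Bach \cite[Prop.\ 6]{bach} approximates Lipschitz functions by infinite-width networks of controlled norm. Monte Carlo sampling turns his estimate into a width of order $\epsilon^{-(m+3)}$, up to logarithms and constants depending on $m$, for nodes drawn uniformly from a sphere.

The geometry of the input set has been exploited in other settings. Cai et al.\ \cite{cai} place a random projection in front of a trained network, for sparse inputs and for manifolds. Dirksen et al.\ \cite{dirksen} use covering numbers to bound the size of two random layers that make two sets linearly separable. We know of no earlier uniform bound for the network \eqref{eq:law} that is linear in the packing number and has absolute constants.

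Several of our tools are borrowed. Lemma \ref{lem:sketch} adapts the argument of Indyk and Naor \cite{in} that Gaussian projections preserve nearest neighbors. Lemma \ref{lem:rep} uses the Plancherel identity for the Radon transform; compare \cite[Thm 2.1]{ht}. Lemma \ref{lem:sample} combines the duality between approximation and estimation, developed for random features by Chen, Long and Wu \cite{clw}, with Maurey's sampling argument as used in \cite{sfbl}. Our last step is in the spirit of the corrective method of Bresler and Nagaraj \cite{bn}. The proof of Theorem \ref{thm:sharp} uses a relative of the least-squares approach to ellipsoid fitting \cite{spw}, and the extra factor $m$ that it detects recalls the law of robustness \cite{bs,shmalo}.

The longer computations are collected in the appendix.

\subsection*{Conventions}

\begin{itemize}
\item $C$ and $c$ are positive constants that may change from line to line. They are absolute unless stated otherwise.
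\item $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For measures, $\|\cdot\|$ is the total variation.
\item $B(x,r)$ is a closed ball, $V_k$ is the volume of the unit ball of $\R^k$, and $\lg=\log_2$.
\item $\hat g(\zeta)=\int g(z)e^{-i\ip{\zeta}{z}}\,dz$.
\item $\Ls_n$ is the random linear space of all functions $N_n$ on $K$. Further, $\|f\|_K=\max_K|f|$, and $\dist$ refers to this norm.
\item Lipschitz functions are extended with the same constant by McShane's theorem \cite{mcshane}.
\end{itemize}

\section{Bird's-eye overview}

As in \cite{ss}, we pass from the target $f$ to an infinite-width network $h$, and from $h$ to $N_n$. There are four steps.

First we map $K$ into $\R^k$ by a Gaussian matrix $U$, where $k$ is proportional to the logarithm of a local packing number of $K$. In $\R^k$ we build a smoothed nearest-neighbor rule $g_U$. For a given $U$, the value $g_U(Ux)$ may be far from $f(x)$ at many points. For each fixed $x$, however, the expected error is small. Hence the average $h(x)=\E g_U(Ux)$ is close to $f$ everywhere on $K$.

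Next we write $g_U$ as an average of ridge functions in $\R^k$. A direction $\xi\in\R^k$ becomes the Gaussian vector $U^T\xi\in\R^m$, so $h$ is an infinite-width RVFL with the law \eqref{eq:law}. The harmonic analysis costs a factor exponential in $k$ rather than in $m$. Convexity lets us absorb this factor by changing the scale of the packing number by a constant.

We then replace $h$ by a finite network. We ask only that the sampling error be essentially $\frac12$-Lipschitz. Asking for it to be at most $\epsilon$ would cost two more powers of $\ell R/\epsilon$.

Finally, the third step works for all targets at once, so the same nodes can approximate the sampling error in turn. The resulting errors form a geometric series.

\section{Main result and proof}

We begin with the quantity that controls the width, and with the standard reason why it cannot be avoided.

\begin{defn}
A set is \emph{$r$-separated} if its distinct points are at distance at least $r$. The \emph{packing number} $\Pk(K,r)$ is the largest cardinality of an $r$-separated subset of $K$.
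\end{defn}

\begin{theorem}\label{thm:pack}
If $K$ is compact and $n\leq\frac12\Pk(K,3\epsilon/\ell)$, then some $\ell$-Lipschitz $f$ satisfies $\P\{\dist(f,\Ls_n)\leq\epsilon\}\leq\frac12$.
\end{theorem}
\begin{proof}
Take a $(3\epsilon/\ell)$-separated $Y\subset K$ with $M=|Y|\geq2n$. For $s\in\{\pm1\}^Y$, the function $\frac32\epsilon s$ extends to an $\ell$-Lipschitz function $f_s$ on $K$. Any network within $\epsilon$ of $f_s$ has sign pattern $s$ on $Y$. A subspace of $\R^M$ of dimension at most $n$ meets at most $2\sum_{i<n}\binom{M-1}{i}\leq2^{M-1}$ open orthants \cite{cover}. So every hidden layer fails for at least half of the $f_s$. Averaging over $s$ gives the claim.
\end{proof}

For $n\geq3$ and $0<\eta<1$ put
\[
\Lambda=m\ln^4n+\ln n\cdot\ln(1/\eta).
\]

\begin{main}
There are absolute constants $C,c>0$ such that the following holds. Let $K\subset\R^m$ be compact and convex with circumradius $R$. Let $0<\epsilon\leq\ell R$ and $0<\eta<1$, and let $n\geq3$ satisfy
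\begin{equation}\label{eq:main}
n\geq C\sqrt m\,\Lambda\,\frac{\ell R}{\epsilon}\,\Pk(K,c\epsilon/\ell).
\end{equation}
Then, with probability at least $1-\eta$ over the inner parameters \eqref{eq:law}, every $\ell$-Lipschitz $f:K\to\R$ admits outer weights for which $\|f-N_n\|_K\leq\epsilon$.
\end{main}

The bound for the ball in the introduction follows from $\Pk(K,r)\leq(1+2R/r)^m$. For the unit cross-polytope, $\ln\Pk(K,r)\leq Cr^{-2}\ln(2m)$ for $r\leq1$, and this is sharp up to the constant for $m^{-1/4}\leq r\leq1$ \cite{schutt}. Together with Theorem \ref{thm:pack}, this gives the width $m^{\Theta(\ell^2/\epsilon^2)}$.

The same proof covers sets with no regularity at all.

\begin{theorem}\label{thm:compact}
Let $0<\delta\leq1$. The Main Theorem holds for every compact $K$ if $\Pk(K,c\epsilon/\ell)$ is replaced by $\Pk(K,c\epsilon/\ell)^{1+\delta}$ and $C,c$ are allowed to depend on $\delta$ alone.
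\end{theorem}

The prefactor in \eqref{eq:main} is needed even for convex bodies.

\begin{theorem}\label{thm:sharp}
Let $d\geq2$ be an integer and $0<\kappa\leq1$. There are $c_0,m_0>0$, depending only on $d$ and $\kappa$, such that the following holds. Suppose that $m\geq m_0$ and $\ln^2m\leq\ell R/\epsilon\leq m^{1/(20d)}$. Put $\gamma=\kappa\epsilon/\ell$, and let $K\subset\R^m$ consist of the points within distance $\gamma$ of a $d$-dimensional ball of radius $R-\gamma$. Then there is an $\ell$-Lipschitz $f$ such that $\P\{\dist(f,\Ls_n)\leq\epsilon\}\leq\frac12$ whenever
\begin{equation}\label{eq:few}
n\leq c_0\,\frac{m^{3/2}(\ell R/\epsilon)^{d+1}}{\ln^3m}.
\end{equation}
\end{theorem}

This $K$ is a convex body of circumradius $R$. Projecting onto the $d$-dimensional ball shows that $\Pk(K,4\gamma)\leq(2R/\gamma)^d$. Take $\kappa=\min\{c/4,1\}$, with $c$ as in \eqref{eq:main}. The Main Theorem then says that $C_d\,m^{3/2}(\ell R/\epsilon)^{d+1}\ln^4m$ nodes suffice with probability $0.99$, which matches \eqref{eq:few} up to a factor of order $\ln^7m$. Since $\kappa$ is arbitrary and $\ell R/\epsilon$ may be a power of $m$, neither exponent in the prefactor $m^{3/2}\ell R/\epsilon$ can be lowered, even at the price of a smaller $c$ or of more logarithms.

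From now on $p=0$ and $\sigma=R=\ell=1$. By translation, scaling and the homogeneity of $\rho$, this loses no generality. In particular $K\subset B(0,1)$.

\subsection{Proof of the Main Theorem}

We discretize $K$ by a set whose growth is under control.

\begin{defn}
Let $0<r\leq1\leq A$, and let $d\geq1$ be an integer. A finite $Y\subset K$ is an \emph{$(r,A,d)$-net} if every point of $K$ is within $r$ of $Y$ and
\[
|Y\cap B(x,tr)|\leq(At)^d\qquad\text{for all }x\in K,\ t\geq1.
\]
\end{defn}

The next lemma is the only place where convexity is used.

\begin{lem}\label{lem:net}
Let $0<r\leq1$, and let $Y$ be a maximal $r$-separated subset of $K$.
\begin{enumerate}
\item[(i)] If $K$ is convex, then $Y$ is an $(r,2,d)$-net for some $d$ with $2^{12d}|Y|\leq2^{12}\Pk(K,16^{-12}r)$.
\item[(ii)] For any compact $K$ and $0<\delta\leq1$, $Y$ is an $(r,2^{12/\delta},d)$-net for some $d$ with $2^{12d}|Y|\leq2^{12}\Pk(K,r)^{1+\delta}$.
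\end{enumerate}
\end{lem}
\begin{proof}
By maximality, every point of $K$ is within $r$ of $Y$. For (ii), take $d=\lfloor\frac{\delta}{12}\lg|Y|\rfloor+1$, so that $(2^{12/\delta})^d\geq|Y|$.

For (i), let $D$ be the largest cardinality of a set $S\subset K$ that, for some $u\geq r$, is $u$-separated and has diameter at most $4u$. We claim that a ball of radius $2^ir$ with $i\geq1$ contains at most $D^i$ points of $Y$. For $i=1$ this holds by definition. The points of $Y$ in a ball of radius $2^{i+1}r$ have a maximal $2^ir$-separated subset, which has at most $D$ elements. They are therefore covered by $D$ balls of radius $2^ir$, and the claim follows by induction. Hence $Y$ is an $(r,2,d)$-net with $d=\lfloor\lg D\rfloor+1$, and $2^d\leq2D$.

Now let $S$ and $u$ attain $D$. Let $Z\subset K$ be $s$-separated with $s\leq r$, and put $\tau=s/(16u)\leq1/16$. The points $(1-\tau)z+\tau y$ with $z\in Z$ and $y\in S$ lie in $K$. Two of them with the same $z$ and different $y$ are at distance at least $\tau u=s/16$. Two with different $z$ are at distance at least $(1-\tau)s-4\tau u>s/16$. Thus $\Pk(K,s/16)\geq D\,\Pk(K,s)$. Twelve applications give $D^{12}|Y|\leq\Pk(K,16^{-12}r)$.
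\end{proof}

Fix an $(r,A,d)$-net $Y$. Put $k=6d$ and $r_j=2^jr$, and let $U$ be a $k\times m$ matrix with independent $N(0,1/k)$ entries. For $x\in K$ and $j\geq0$ define
\[
\Delta_j(x)=\max\Bigl(\{r_j\}\cup\bigl\{|x-y|:y\in Y,\ |U(x-y)|\leq11r_j\bigr\}\Bigr).
\]
This measures how far from $x$ a net point can be when its image is close to $Ux$.

\begin{lem}\label{lem:sketch}
$(\E\Delta_j(x)^4)^{1/4}\leq CA\,2^{6j/5}r$ for all $x\in K$ and $j\geq0$.
\end{lem}
\begin{proof}
This is a union bound over dyadic shells around $x$; see Appendix \ref{app:sketch}.
\end{proof}

Let $f:K\to[-1,1]$ be $1$-Lipschitz. For $z\in\R^k$ let $y(z)\in Y$ minimize $|z-Uy|$, with ties broken by a fixed ordering of $Y$, and set $F(z)=f(y(z))$. Let $\psi_j$ be the probability density on $\R^k$ proportional to $\rho(1-|z|^2/r_j^2)^{3/2}$. The density $\Psi_j=\psi_0*\dots*\psi_j$ is supported in $B(0,2r_j)$. Let $J\geq0$ be the least integer with $r_J\geq1$, and put
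\[
H_j=F-F*\psi_{j+1}\quad(0\leq j<J),\qquad H_J=F.
\]
These functions telescope:
\begin{equation}\label{eq:tele}
\sum_{j=i}^J\Psi_j*H_j=\Psi_i*F\qquad(0\leq i\leq J).
\end{equation}
We cut each term off away from the projected net, and then average over $U$:
\[
\Omega_j=\bigcup_{y\in Y}B(Uy,3r_j),\qquad
g_U=\sum_{j=0}^J\Psi_j*(H_j\one_{\Omega_j}),\qquad
h(x)=\E\,g_U(Ux).
\]
The function $g_U$ is continuous, compactly supported and bounded by $2(J+1)$.

We record two bounds. Suppose that $x\in K$ and $|U(x-y)|\leq r_j$ for some $y\in Y$. If $|z-Ux|\leq5r_j$, then $|z-Uy(z)|\leq|z-Uy|\leq6r_j$, so $|U(x-y(z))|\leq11r_j$. Therefore
\begin{align}
|F-f(x)|&\leq\Delta_j(x)&&\text{on }B(Ux,5r_j),\label{eq:F}\\
|H_i|&\leq2\Delta_j(x)&&\text{on }B(Ux,3r_j),\text{ for }i\leq\min\{j,J\}.\label{eq:H}
\end{align}
For $i<J$, \eqref{eq:H} follows from \eqref{eq:F} because $\psi_{i+1}$ is supported in $B(0,2r_j)$. For $i=J$ it follows from $|F|\leq1\leq r_j$.

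\begin{lem}\label{lem:approx}
$|f(x)-h(x)|\leq CAr$ for all $x\in K$.
\end{lem}
\begin{proof}
Choose $y\in Y$ with $|x-y|\leq r$, and let $\iota\geq0$ be the least integer with $|U(x-y)|\leq r_\iota$. We claim that
\[
|f(x)-g_U(Ux)|\leq(2\iota+1)\Delta_\iota(x).
\]
By \eqref{eq:H}, each term of $g_U(Ux)$ with $j<\iota$ has modulus at most $2\Delta_\iota(x)$. For $j\geq\iota$ we have $B(Ux,2r_j)\subset\Omega_j$, so the cutoff has no effect at $Ux$. If $\iota\leq J$, these terms sum to $(\Psi_\iota*F)(Ux)$ by \eqref{eq:tele}, and this is within $\Delta_\iota(x)$ of $f(x)$ by \eqref{eq:F}. If $\iota>J$, there are no such terms, but $|f(x)|\leq1\leq\Delta_\iota(x)$. This proves the claim.

Since $\E|Uv|^4\leq3|v|^4$ for all $v$, Markov's inequality gives $\P\{\iota=j\}\leq48\cdot16^{-j}$. By Cauchy--Schwarz and Lemma \ref{lem:sketch},
\[
|f(x)-h(x)|\leq CAr\sum_{j\geq0}(2j+1)\,2^{6j/5}\,4^{-j}\leq CAr.\qedhere
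\]
\end{proof}

Up to an affine function, $h$ is an infinite-width RVFL. Let $(w,b)$ have the law \eqref{eq:law}.

\begin{lem}\label{lem:rep}
There are an affine function $\alpha$ and a real function $G$ such that
\[
h(x)=\alpha(x)+\E\bigl(G(w,b)\rho(\ip wx+b)\bigr)\quad(|x|\leq1),\qquad
\E G^2\leq CA^2\,2^{12d}\sqrt m\,\frac{|Y|}{r}.
\]
\end{lem}
\begin{proof}
We apply Fourier inversion to $g_U$ in polar coordinates, expand each ridge function by Taylor's formula, and condition on its direction in $\R^m$. Appendix \ref{app:rep} carries this out.
\end{proof}

The next lemma discretizes all square-integrable densities $G$ on a single event.

\begin{lem}\label{lem:sample}
Let $\theta,\theta_1,\dots,\theta_n$ be iid with $n\geq3$, and let $u_1,\dots,u_M$ be real functions with $\E\exp(u_i(\theta)^2/4)\leq2$. With probability at least $1-\eta$, for every $G$ with $\|G\|_2^2=\E G(\theta)^2<\infty$ there is $a\in\R^n$ such that $|a|\leq10\|G\|_2/\sqrt n$ and
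\[
\max_{i\leq M}\Bigl|\E\bigl(G(\theta)u_i(\theta)\bigr)-\sum_{j=1}^na_ju_i(\theta_j)\Bigr|\leq\delta_n\|G\|_2,
\]
where $\delta_n^2=C\bigl(\ln^3n\cdot\ln(2M)+\ln n\cdot\ln(1/\eta)\bigr)/n$.
\end{lem}
\begin{proof}
Let $\mathcal U=\conv\{\pm u_1,\dots,\pm u_M\}$ and $\|u\|_{2,n}^2=\frac1n\sum_ju(\theta_j)^2$. In Appendix \ref{app:sample} we show that, with probability at least $1-\eta$,
\begin{equation}\label{eq:norms}
\|u\|_2\leq10\|u\|_{2,n}+\delta_n\qquad\text{for all }u\in\mathcal U.
\end{equation}
On this event, let $a$ range over the ball of radius $10\|G\|_2/\sqrt n$. The minimax theorem and Cauchy--Schwarz give
\[
\min_a\max_{u\in\mathcal U}\Bigl(\E(Gu)-\sum_ja_ju(\theta_j)\Bigr)
=\max_{u\in\mathcal U}\Bigl(\E(Gu)-10\|G\|_2\|u\|_{2,n}\Bigr)\leq\delta_n\|G\|_2.\qedhere
\]
\end{proof}

We now combine Lemmas \ref{lem:approx}, \ref{lem:rep} and \ref{lem:sample}.

\begin{prop}\label{prop:net}
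There are absolute constants $C_0,C_1\geq1$ with the following property. Let $Y$ be an $(r,A,d)$-net of a compact $K\subset B(0,1)$, and let $n\geq3$ satisfy
\begin{equation}\label{eq:n}
n\geq C_0A^2\,2^{12d}\sqrt m\,\Lambda\,|Y|/r.
\end{equation}
Then, with probability at least $1-\eta$, every $1$-Lipschitz $f$ satisfies $\dist(f,\Ls_n)\leq C_1Ar$.
\end{prop}
\begin{proof}
By \eqref{eq:n}, $n\geq1/r$ and $n\geq C_0\sqrt m\,(m+\ln(1/\eta))$. Let $X$ be a maximal $(r/n)$-separated subset of $K$, so that $|X|\leq(3n^2)^m$. Consider the zero function together with the difference quotients
\[
u_{x,x'}(w,b)=\frac{\rho(\ip wx+b)-\rho(\ip w{x'}+b)}{|x-x'|}\qquad(x,x'\in X,\ x\neq x').
\]
Each is dominated in modulus by the modulus of a standard Gaussian, so $\E\exp(u_{x,x'}^2/4)\leq\sqrt2$. Their number $M$ satisfies $\ln(2M)\leq Cm\ln n$. If $C_0$ is large, each of the following events has probability at least $1-\eta/3$.
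\begin{enumerate}
\item[(a)] The conclusion of Lemma \ref{lem:sample} holds for these functions, with $\delta_n^2\leq C\Lambda/n$.
\item[(b)] $\sum_j|w_j|^2\leq4nm$.
\item[(c)] $\Ls_n$ contains all affine functions.
\end{enumerate}
Indeed, (b) fails with probability at most $2^{nm/2}e^{-nm}$, by Markov's inequality for $\exp(\sum_j|w_j|^2/4)$. For (c), note that
\begin{equation}\label{eq:pm}
p_m:=\P\bigl\{\tfrac14\sqrt m\leq|w|\leq\sqrt m-\tfrac12\bigr\}\geq c\qquad\text{for all }m,
\end{equation}
because each $p_m$ is positive and $|w|-\sqrt m$ converges in law to $N(0,\frac12)$. Hence $\P\{b>|w|\}\geq p_m/(4\sqrt m)$. By Chernoff's bound, with probability at least $1-\eta/3$ there are $m+1$ nodes with $b_j>|w_j|$. On $B(0,1)$ these nodes equal $\ip{w_j}{x}+b_j$. Almost surely any $m+1$ of the vectors $(w_j,b_j)$ are linearly independent, so (c) follows.

Assume (a), (b) and (c), and let $E^*$ be the supremum of $\dist(f,\Ls_n)$ over all $1$-Lipschitz $f$. By (c) we may subtract a constant from $f$ and suppose that $|f|\leq1$. In particular $E^*\leq1$.

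Take $h$, $\alpha$ and $G$ from Lemmas \ref{lem:approx} and \ref{lem:rep}. For large $C_0$, \eqref{eq:n} gives $\delta_n\|G\|_2\leq\frac12$ and $m\|G\|_2^2\leq n$. With $a$ supplied by (a), put
\[
e(x)=\E\bigl(G(w,b)\rho(\ip wx+b)\bigr)-\sum_ja_j\rho(\ip{w_j}x+b_j).
\]
Then $e$ is $\frac12$-Lipschitz on $X$. By (b), its Lipschitz constant on $\R^m$ is at most
\[
\|G\|_2\sqrt m+|a|\sqrt{4nm}\leq21\|G\|_2\sqrt m\leq21\sqrt n\leq n.
\]
So a $\frac12$-Lipschitz extension $e^*$ of $e|_X$ satisfies $\|e-e^*\|_K\leq2r$. Now
\[
f=(\alpha+N_n)+e^*+(e-e^*)+(f-h),
\]
where $\alpha+N_n\in\Ls_n$ and $\dist(e^*,\Ls_n)\leq E^*/2$. Taking the supremum over $f$ gives $E^*\leq E^*/2+2r+CAr$, and hence $E^*\leq C_1Ar$.
\end{proof}

The Main Theorem follows from Proposition \ref{prop:net} and Lemma \ref{lem:net}(i), with $A=2$ and $r=\epsilon/(C_1A)$. Theorem \ref{thm:compact} follows in the same way from Lemma \ref{lem:net}(ii), with $A=2^{12/\delta}$. \qed

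\subsection{Proof of Theorem \ref{thm:sharp}}

In this subsection and in Appendix \ref{app:decay}, constants may depend on $d$ and $\kappa$. We take $m$ large, and $o(1)$ refers to $m\to\infty$, uniformly in $\epsilon$ and $n$. Put $m'=m-d$ and write $\R^m=\R^d\times\R^{m'}$. By rotation invariance we may place the $d$-dimensional ball in the first factor.

We shall construct a signed measure on $K$ that correlates with $f$ and annihilates all nodes with small bias. We start from a measure $\mu$ on $\R^d$ that nearly annihilates most nodes. We then use the thickness of $K$ to cancel what remains.

\emph{The target.} Write $z\in\R^d$ as $(s\cos\phi,s\sin\phi,y)$ with $s\geq0$ and $y\in\R^{d-2}$. Fix a smooth probability density $\chi(s,y)$ with compact support in $\{s>0,\ |(s,y)|<1/(2\sqrt d)\}$, and let $\bar s=\int s\chi$. Put $\lambda=\lfloor\bar s/(6\epsilon)\rfloor$. Then $\lambda\geq2$, and $\lambda$, $1/\epsilon$ and $1/\gamma$ are comparable. Define
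\[
f=\frac{s\cos(\lambda\phi)}{\lambda},\qquad
d\mu=\chi(s,y)\cos(\lambda\phi)\,ds\,dy\,\frac{d\phi}{2\pi}.
\]
We regard $f$ as a function on $\R^m$ of the first two coordinates. It is $1$-Lipschitz, since its gradient has norm at most $1$ where $s>0$. We regard $\mu$ as a measure on $K\cap(\R^d\times\{0\})$. It annihilates affine functions, and
\begin{equation}\label{eq:corr}
\|\mu\|\leq1,\qquad\int f\,d\mu=\frac{\bar s}{2\lambda}\geq3\epsilon.
\end{equation}

\begin{lem}\label{lem:decay}
Let $\omega=(\omega',\omega'')\in\R^2\times\R^{d-2}$ be a unit vector, let $t\in\R$, and put $\tau=|(\omega'',t)|$. Then $u(\omega,t)=\int\rho(\ip\omega z+t)\,d\mu(z)$ vanishes if $|t|\geq1/(2\sqrt d)$, and always
\[
|u(\omega,t)|\leq C\lambda^{-2}(1+\lambda\tau)^{-d}.
\]
\end{lem}
\begin{proof}
Integrate by parts in $\phi$; see Appendix \ref{app:decay}.
\end{proof}

The cancellation rests on an interpolation lemma. Put $T=4\sqrt{\ln m}$.

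\begin{lem}\label{lem:fit}
Let $m/3\leq\bar m\leq m$ and $|I|\leq m^{1.1}$. Let $p_j,q_j$ $(j\in I)$ be independent and uniform on the unit sphere of $\R^{\bar m}$. Fix at most $m$ sets $S\subset I$, and for each a vector $\beta^S\in\R^I$ supported on $S$. With probability $1-o(1)$, for each $S$ there is a matrix $B^S$ with
\[
p_j^TB^Sq_j=\beta_j^S\quad(j\in I),\qquad
\|B^S\|\leq CT\,(1+|S|/m)^{1/2}\max_j|\beta_j^S|.
\]
\end{lem}
\begin{proof}
The solution of least Frobenius norm works; see Appendix \ref{app:fit}.
\end{proof}

\emph{Grouping the nodes.} Assume \eqref{eq:few} with $c_0\leq1$. Since $\epsilon^{-d-1}\leq m^{0.075}$, we have $n\leq m^2$ and $nT/\sqrt m\leq m^{1.075}$. Write $w_j=(v_j,w_j')\in\R^d\times\R^{m'}$, and let $I=\{j:|b_j|\leq T\}$. By Markov's inequality and Gaussian tail bounds, with probability $1-o(1)$,
\begin{equation}\label{eq:good1}
|I|\leq m^{1.1},\qquad|v_j|\leq T\quad\text{for all }j.
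\end{equation}
Assume this. Put $\omega_j=v_j/|v_j|$, $t_j=b_j/|v_j|$ and $\tau_j=|(\omega_j'',t_j)|$. The integral of the $j$th node against $\mu$ is $u_j=|v_j|u(\omega_j,t_j)$.

Suppose that $u_j\neq0$. Then $|t_j|<1/(2\sqrt d)$, so $j\in I$. The hyperplane $\ip{v_j}z+b_j=0$ meets the axis of the largest coordinate of $v_j$ (in modulus) at a point of norm at most $\sqrt d|t_j|$. Round this point toward $0$, along the axis, to a multiple of $\gamma/T$. This gives a point $z_j$ with
\begin{equation}\label{eq:zj}
|z_j|\leq\sqrt d\,|t_j|\leq\tfrac12,\qquad|\ip{v_j}{z_j}+b_j|\leq\gamma.
\end{equation}
Let $i_j\geq0$ be the least integer with $\tau_j\leq2^{i_j}/\lambda$, and form the groups
\[
S(i,z)=\{j:u_j\neq0,\ i_j=i,\ z_j=z\}.
\]
The pairs $(i,z)$ range over a deterministic set of size at most $CT\lambda\ln\lambda\leq m$. By \eqref{eq:zj}, for each $i$ at most $C2^iT$ groups are nonempty. Lemma \ref{lem:decay} gives
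\begin{equation}\label{eq:uj}
|u_j|\leq CT\lambda^{-2}2^{-id}\qquad(j\in S(i,z)).
\end{equation}
Membership in $S(i,z)$ forces $|\omega_j''|\leq2^i/\lambda$ and $|\ip{v_j}z+b_j|\leq\gamma$. These two conditions hold together with probability at most $C(2^i/\lambda)^{d-2}\gamma/\sqrt m$. Put $Q=1+n\lambda^{1-d}m^{-3/2}$. By Chernoff's bound and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:good2}
|S(i,z)|\leq C\,2^{i(d-2)}Qm\qquad\text{for all }(i,z).
\end{equation}

Let $\bar m=\lfloor m'/2\rfloor$. Write the first two blocks of $\bar m$ coordinates of $w_j'$ as $\alpha_jp_j$ and $\alpha_j'q_j$, with $p_j,q_j$ unit vectors and $\alpha_j,\alpha_j'>0$. With probability $1-o(1)$,
\begin{equation}\label{eq:good3}
\tfrac34\leq|w_j'|^2/m'\leq\tfrac54,\qquad\alpha_j\alpha_j'\geq m'/4\qquad\text{for all }j.
\end{equation}
Condition on everything except the directions $p_j,q_j$, and assume \eqref{eq:good1}, \eqref{eq:good2} and \eqref{eq:good3}. The directions remain independent and uniform.

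\emph{Cancelling one group.} Let $\xi$ be uniform on the unit sphere of $\R^{m'}$. For $z\in\R^d$ with $|z|\leq\frac12$ and a symmetric $m'\times m'$ matrix $W$ with $\|W\|\leq\frac12$, let $\nu_{z,W}$ be the law of
\[
\bigl(z,\tfrac\gamma2(\Id+W)^{1/2}\xi\bigr)\in K.
\]
The difference $\nu_{z,W}-\nu_{z,0}$ annihilates $f$ and all affine functions. Put $\Xi=\sqrt{m'}\,\xi_1$. By rotation invariance, the integral of the $j$th node against $\nu_{z,W}$ is $\Phi_{j,z}(\ip{w_j'}{Ww_j'}/m')$, where
\[
\Phi_{j,z}(\beta)=\E_\Xi\,\rho\bigl(\ip{v_j}z+b_j+\varsigma_j(\beta)\Xi\bigr),\qquad
\varsigma_j(\beta)=\tfrac\gamma2\bigl(|w_j'|^2/m'+\beta\bigr)^{1/2}.
\]
For $|\beta|\leq\frac12$, \eqref{eq:good3} gives $\varsigma_j\geq\gamma/4$ and $\varsigma_j'\geq\gamma/6$. If $j\in S(i,z)$, then \eqref{eq:zj} and the symmetry of $\Xi$ yield
\[
\Phi_{j,z}'(\beta)=\varsigma_j'\,\E\bigl(\Xi\,\one\{\varsigma_j\Xi>|\ip{v_j}z+b_j|\}\bigr)
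\geq\tfrac\gamma6\,\E\bigl(\Xi\,\one\{\Xi>4\}\bigr)\geq c\gamma.
\]
The last step holds for large $m$ because $\Xi$ converges in law to a standard Gaussian.

For a large constant $C_2$, put
\[
M_i=C_2T^2\lambda^{-1}Q^{1/2}\,2^{-i(d/2+1)}.
\]
By \eqref{eq:uj} and the lower bound on $\Phi_{j,z}'$, each $j\in S(i,z)$ has a unique $\beta_j\in[-\frac12,\frac12]$ with $\Phi_{j,z}(\beta_j)-\Phi_{j,z}(0)=u_j/M_i$, and
\begin{equation}\label{eq:beta}
|\beta_j|\leq\frac{|u_j|}{c\gamma M_i}\leq\frac{C}{C_2T\,(2^{i(d-2)}Q)^{1/2}}.
\end{equation}
The $\beta_j$ do not depend on the directions $p_j,q_j$. We may therefore apply Lemma \ref{lem:fit} to the nonempty groups $S$, with $\beta_j^S=m'\beta_j/(2\alpha_j\alpha_j')$ for $j\in S$. Note that $|\beta_j^S|\leq2|\beta_j|$. Let
\[
W^S=\begin{pmatrix}0&B^S\\(B^S)^T&0\end{pmatrix},
\]
padded with a zero row and column if $m'$ is odd. Then $\ip{w_j'}{W^Sw_j'}/m'$ equals $\beta_j$ for $j\in S$ and $0$ for $j\in I\setminus S$. By \eqref{eq:good2} and \eqref{eq:beta}, $\|W^S\|\leq C/C_2\leq\frac12$. For $S=S(i,z)$, the integral of the $j$th node against $M_i(\nu_{z,W^S}-\nu_{z,0})$ is thus exactly $u_j$ if $j\in S$, and $0$ if $j\in I\setminus S$.

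\emph{Conclusion.} Summing over the nonempty groups, set
\[
\nu=\mu-\sum_{(i,z)}M_i\bigl(\nu_{z,W^{S(i,z)}}-\nu_{z,0}\bigr).
\]
This measure annihilates the space $\Ls_I$ spanned by the affine functions and the nodes in $I$. By \eqref{eq:corr}, $\int f\,d\nu\geq3\epsilon$, and
\[
\|\nu\|\leq1+C\sum_{i\geq0}2^iTM_i\leq1+CT^3Q^{1/2}/\lambda.
\]
Since $\lambda\geq c\ln^2m$, \eqref{eq:few} gives $T^6Q/\lambda^2\leq C/\ln m+Cc_0$. So $\|\nu\|\leq2$ if $c_0$ is small and $m$ is large. We have shown that $\dist(f,\Ls_I)>\epsilon$ with probability $1-o(1)$.

It remains to handle the nodes outside $I$. The event $\{\dist(f,\Ls_I)>\epsilon\}$ depends only on the biases and on the $w_j$ with $j\in I$. Condition now on these variables alone, and suppose that the event occurs. The closed convex sets $\{N\in\Ls_I:|N(x)-f(x)|\leq\epsilon\}$, $x\in K$, have empty intersection. Some finite subfamily has bounded intersection, because point evaluations span the dual of $\Ls_I$. By Helly's theorem there is $X\subset K$ with $|X|\leq n+m+2$ on which no element of $\Ls_I$ is within $\epsilon$ of $f$.

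The remaining $w_j$ are still standard Gaussian. With conditional probability at least $1-2n|X|e^{-T^2/2}=1-o(1)$, we have $|\ip{w_j}x|\leq T<|b_j|$ for all $j\notin I$ and $x\in X$. These nodes then agree with affine functions on $X$, so $\dist(f,\Ls_n)>\epsilon$. \qed

\appendix

\section{Proofs of the lemmas}

We supply the arguments deferred above, keeping the notation of the main text.

\subsection{Lemma \ref{lem:sketch}}\label{app:sketch}

For a unit vector $v$, the density of $Uv$ is at most $(k/2\pi)^{k/2}$. Since $V_k\leq(2\pi e/k)^{k/2}$, we get $\P\{|Uv|\leq s\}\leq(2s)^k$ for all $s>0$.

Put $t_j=(2A)^{1/5}(22\cdot2^j)^{6/5}\geq2^j$, and let $t\geq t_j$. If $\Delta_j(x)>tr$, then some $y\in Y$ has $|x-y|>tr$ and $|U(x-y)|\leq11r_j$. The shell $2^itr<|x-y|\leq2^{i+1}tr$ contains at most $(2^{i+1}At)^d$ net points. Since $k=6d$,
\[
\P\{\Delta_j(x)>tr\}\leq\sum_{i\geq0}(2^{i+1}At)^d\Bigl(\frac{22\cdot2^j}{2^it}\Bigr)^{6d}
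=\Bigl(\frac{t_j}t\Bigr)^{5d}\sum_{i\geq0}2^{-5id}\leq2\Bigl(\frac{t_j}t\Bigr)^5.
\]
Integrating this tail gives $\E\Delta_j(x)^4\leq9(t_jr)^4$. \qed

\subsection{Lemma \ref{lem:rep}}\label{app:rep}

For a continuous, compactly supported $g:\R^k\to\R$, define the seminorm $[g]$ by
\[
[g]^2=\pi kV_k(2\pi)^{-2k}\int|\hat g(\zeta)|^2|\zeta|^{k+3}\,d\zeta.
\]

\emph{The size of $g_U$.} With $\nu=(k+3)/2$, the Bochner--Riesz formula \cite[Ch.\ IV, Thm 4.15]{sw} reads
\[
\hat\psi_j(\zeta)=\Gamma(\nu+1)\Bigl(\frac2{r_j|\zeta|}\Bigr)^\nu J_\nu(r_j|\zeta|).
\]
The Bessel function satisfies $|J_\nu|\leq1$ \cite[(10.14.1)]{dlmf}, and $|\hat\Psi_j|\leq|\hat\psi_j|$. Hence
\[
|\hat\Psi_j(\zeta)|^2|\zeta|^{k+3}\leq\Gamma(\nu+1)^2(2/r_j)^{k+3}.
\]
By \eqref{eq:H} with $x=y$, we also have $\int_{\Omega_j}H_j^2\leq4V_k(3r_j)^k\sum_{y\in Y}\Delta_j(y)^2$. Plancherel's theorem and $V_k=\pi^{k/2}/\Gamma(k/2+1)$ now give
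\[
[\Psi_j*(H_j\one_{\Omega_j})]^2
\leq32\pi k\,3^k\,\frac{\Gamma(\frac{k+5}2)^2}{\Gamma(\frac k2+1)^2}\,r_j^{-3}\sum_{y\in Y}\Delta_j(y)^2
\leq C4^kr_j^{-3}\sum_{y\in Y}\Delta_j(y)^2,
\]
since the ratio of Gamma functions grows polynomially in $k$. By Minkowski's inequality and Lemma \ref{lem:sketch},
\begin{equation}\label{eq:gU}
(\E[g_U]^4)^{1/4}\leq CA2^k|Y|^{1/2}\sum_{j\geq0}r_j^{-3/2}\,2^{6j/5}r\leq CA2^k(|Y|/r)^{1/2}.
\end{equation}

\emph{Ridge functions in $\R^k$.} Fix $U$ and write $g=g_U$. Since $\hat g$ is bounded and $[g]<\infty$, Cauchy--Schwarz shows that $(1+|\zeta|)\hat g$ is integrable. Let $\xi$ be uniform on the unit sphere of $\R^k$ and independent of $U$. Fourier inversion in polar coordinates gives
\[
g(z)=\E_\xi\,\phi_\xi(\ip\xi z),\qquad
\phi_\xi(t)=\frac{kV_k}{2(2\pi)^k}\int_\R\hat g(\tau\xi)|\tau|^{k-1}e^{i\tau t}\,d\tau.
\]
For almost every $\xi$ the profile $\phi_\xi$ is real and continuously differentiable, and $\sup|\phi_\xi|+\sup|\phi_\xi'|$ is integrable in $\xi$. By Plancherel's theorem on $\R$, its weak second derivative satisfies
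\begin{equation}\label{eq:planch}
\E_\xi\int_\R\phi_\xi''(t)^2\,dt
=2\pi\Bigl(\frac{kV_k}{2(2\pi)^k}\Bigr)^2\,\E_\xi\int_\R|\hat g(\tau\xi)|^2|\tau|^{2k+2}\,d\tau=[g]^2.
\end{equation}

\emph{Ridge functions in $\R^m$.} Let $v=U^T\xi$ and $\omega=v/|v|$. Given $\xi$, the vector $v$ has law $N(0,\Id_m/k)$, so $\omega$ is uniform on the unit sphere of $\R^m$. Put $\tilde q(t)=|v|^2\phi_\xi''(|v|t)$. Apply Taylor's formula at $t=-1$ to $t\mapsto\phi_\xi(|v|t)$, and average over $\xi$. For $|x|\leq1$ this gives
\begin{equation}\label{eq:taylor}
g_U(Ux)=\alpha_U(x)+\E_\xi\int_{-1}^1\tilde q(t)\rho(\ip\omega x-t)\,dt,
\end{equation}
with $\alpha_U$ affine. We have $|v|\leq\|U\|_F$ and $\E\|U\|_F^6\leq15m^3$. By \eqref{eq:planch}, Cauchy--Schwarz and \eqref{eq:gU},
\begin{equation}\label{eq:q}
\E\int_{-1}^1\tilde q(t)^2\,dt\leq\E\bigl(\|U\|_F^3[g_U]^2\bigr)\leq CA^24^km^{3/2}|Y|/r.
\end{equation}
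In particular, the last term of \eqref{eq:taylor} is integrable in $U$. Since $g_U$ is uniformly bounded, so is $\alpha_U(x)$, and $\alpha=\E\alpha_U$ is affine.

Let $q(\omega,\cdot)=\E(\tilde q\mid\omega)$, a conditional expectation with values in $L_2[-1,1]$. By Jensen's inequality $q$ also obeys the bound \eqref{eq:q}, and
\[
h(x)=\alpha(x)+\E_\omega\int_{-1}^1q(\omega,t)\rho(\ip\omega x-t)\,dt.
\]

\emph{Passing to the law \eqref{eq:law}.} With $p_m$ as in \eqref{eq:pm}, define
\[
G(w,b)=\frac{2\sqrt m}{p_m|w|^2}\,q\Bigl(\frac w{|w|},-\frac b{|w|}\Bigr)\,
\one\{|b|\leq|w|\}\,\one\bigl\{\tfrac14\sqrt m\leq|w|\leq\sqrt m-\tfrac12\bigr\}.
\]
The length and the direction of $w$ are independent, and $b$ has density $1/(2\sqrt m)$ on the support of $G$. The substitution $b=-|w|t$ therefore shows that $\E(G(w,b)\rho(\ip wx+b))=h(x)-\alpha(x)$, and that
\[
\E G^2\leq\frac{128}{p_m\,m}\,\E_\omega\int_{-1}^1q(\omega,t)^2\,dt\leq CA^24^k\sqrt m\,|Y|/r.
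\]
Since $4^k=2^{12d}$, the lemma follows. \qed

\subsection{Lemma \ref{lem:sample}}\label{app:sample}

We must prove \eqref{eq:norms}. Let $\mu$ be the law of $\theta$, and let $\mu_n$ be the empirical measure of the sample.

\emph{Truncation.} Put $L=2\sqrt{\ln n}$. Write $u_i=\bar u_i+\tilde u_i$, where $\bar u_i$ is $u_i$ clipped to $[-L,L]$. Where $\tilde u_i\neq0$ we have $\tilde u_i^2\leq u_i^2-L^2$, so $\E\exp(\tilde u_i^2/4)\leq1+2/n$. This gives $\|\tilde u_i\|_2^2\leq8/n$ and $\E\exp(n\|\tilde u_i\|_{2,n}^2/4)\leq e^2$. By Markov's inequality and a union bound, with probability at least $1-\eta/2$,
\[
\|\tilde u_i\|_2+\|\tilde u_i\|_{2,n}\leq C\sqrt{\ln(2M/\eta)/n}\qquad\text{for all }i.
\]
The same bound then holds on $\conv\{\pm\tilde u_i\}$. By the triangle inequality, it suffices to prove \eqref{eq:norms} on $\conv\{\pm\bar u_i\}$, with probability at least $1-\eta/2$.

\emph{A union bound.} Let $\mathcal T=\{2^{-i}L:0\leq i\leq\lceil\lg n\rceil\}$. For $t\in\mathcal T$ put
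\[
s_t=\lceil2(L/t)^2\ln n\rceil,\qquad z_t=s_t\ln(2M)+\ln(2|\mathcal T|/\eta).
\]
Let $\mathcal U_t$ be the set of averages of $s_t$ of the functions $\pm\bar u_i$, with repetitions allowed. Then $|\mathcal U_t|\leq(2M)^{s_t}$.

For a fixed set $S$ we have $\E\exp(-n\mu_n(S))\leq\exp(-n\mu(S)/2)$. Hence $\mu(S)\leq2\mu_n(S)+2z/n$ with probability at least $1-e^{-z}$. So, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:level}
\mu\{|u'|>2t\}\leq2\mu_n\{|u'|>2t\}+2z_t/n\qquad\text{for all }t\in\mathcal T,\ u'\in\mathcal U_t.
\end{equation}

\emph{Maurey's argument.} Assume \eqref{eq:level}, and let $u\in\conv\{\pm\bar u_i\}$ and $t\in\mathcal T$. Draw $s_t$ of the functions $\pm\bar u_i$ independently according to the convex weights of $u$, and let $u'$ be their average. At each point, Hoeffding's inequality bounds the probability that $|u-u'|>t$ by $2\exp(-s_tt^2/(2L^2))\leq2/n$. Thus some $u'\in\mathcal U_t$ satisfies $(\mu+\mu_n)\{|u-u'|>t\}\leq4/n$. With \eqref{eq:level}, this gives
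\[
\mu\{|u|>3t\}\leq2\mu_n\{|u|>t\}+(2z_t+12)/n.
\]
Since $|u|\leq L$, we have pointwise
\[
u^2\leq\frac{9L^2}{n^2}+36\sum_{t\in\mathcal T}t^2\one\{|u|>3t\},\qquad
\sum_{t\in\mathcal T}t^2\one\{|u|>t\}\leq\tfrac43u^2.
\]
Consequently
\[
\|u\|_2^2\leq96\|u\|_{2,n}^2+\frac{9L^2}{n^2}+\frac{36}n\sum_{t\in\mathcal T}t^2(2z_t+12).
\]
Finally, $t^2s_t\leq C\ln^2n$, $|\mathcal T|\leq C\ln n$ and $\sum_{t\in\mathcal T}t^2\leq C\ln n$. So the last sum is at most $C(\ln^3n\cdot\ln(2M)+\ln n\cdot\ln(1/\eta))$, which proves \eqref{eq:norms}. \qed

\subsection{Lemma \ref{lem:decay}}\label{app:decay}

If $|t|\geq1/(2\sqrt d)$, the integrand is affine on the support of $\mu$, so $u(\omega,t)=0$. Otherwise $\tau\leq2$. Define
\[
\Theta(a,v,t)=\int\rho(as+\ip vy+t)\chi(s,y)\,ds\,dy,\qquad(a,v,t)\in\R\times\R^{d-2}\times\R.
\]
After a shift of $\phi$, $|u(\omega,t)|$ is at most the modulus of the $\lambda$th Fourier coefficient of
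\[
\vartheta(\phi)=\Theta(|\omega'|\cos\phi,\omega'',t).
\]

The function $\vartheta$ is an average of functions $\rho(a\cos\phi+a')$ with $|a|\leq1$. Each of these is Lipschitz and has a derivative of total variation at most $6$ on the circle. Hence $|u(\omega,t)|\leq C\lambda^{-2}$.

Next, $\Theta$ is smooth away from the origin. Near a point with $(a,v)\neq0$, this is seen by making $as+\ip vy+t$ one of the variables of integration. Near $(0,0,t)$ with $t\neq0$, the function $\Theta$ is linear. Since $\Theta$ is positively homogeneous of degree one, $|\partial_a^i\Theta(a,\omega'',t)|\leq C(|a|+\tau)^{1-i}$ for $1\leq i\leq d+2$.

Let $\tau>0$. From $|\omega'|\geq1-\tau$ we get $|\omega'||\cos\phi|+\tau\geq\frac12(|\cos\phi|+\tau)$. The chain rule and $\tau\leq2$ then give
\[
|\vartheta^{(d+2)}(\phi)|\leq C(|\cos\phi|+\tau)^{-d-1}.
\]
The integral of the right-hand side over the circle is at most $C\tau^{-d}$. Integrating by parts $d+2$ times yields $|u(\omega,t)|\leq C\lambda^{-2}(\lambda\tau)^{-d}$. The two bounds together prove the lemma. \qed

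\subsection{Lemma \ref{lem:fit}}\label{app:fit}

Let $\Gamma$ be the Gram matrix of the matrices $p_jq_j^T$ in the Frobenius inner product, so that $\Gamma_{ij}=\ip{p_i}{p_j}\ip{q_i}{q_j}$. Then
\[
\E\tr(\Gamma-\Id)^4=\sum\bigl(\E\ip{p_{i_1}}{p_{i_2}}\ip{p_{i_2}}{p_{i_3}}\ip{p_{i_3}}{p_{i_4}}\ip{p_{i_4}}{p_{i_1}}\bigr)^2,
\]
where the sum runs over quadruples whose cyclically adjacent indices differ. The inner expectation equals $\bar m^{-3}$ if all four indices differ. It equals $\bar m^{-2}$ if exactly one of $i_1=i_3$ and $i_2=i_4$ holds, and it is at most $3\bar m^{-2}$ if both hold. So the sum is at most $|I|^4\bar m^{-6}+11|I|^3\bar m^{-4}\leq Cm^{-0.7}$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:gram}
\|\Gamma-\Id\|\leq m^{-0.1},\qquad\text{and hence}\qquad\|\Gamma^{-1}-\Id\|\leq2m^{-0.1}.
\end{equation}

A matrix with $N$ independent rows, uniform on the unit sphere of $\R^{\bar m}$, has norm at most $C(1+N/\bar m)^{1/2}$ with probability at least $1-2e^{-\bar m}$ \cite[Thms 3.4.6 and 4.6.1]{vershynin}. So, with probability $1-o(1)$,
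\begin{equation}\label{eq:frame}
\sum_{j\in S}\bigl(\ip{p_j}v^2+\ip{q_j}v^2\bigr)\leq C(1+|S|/m)
\end{equation}
for all unit vectors $v$, for each of the given sets $S$ and for $S=I$.

Assume \eqref{eq:gram} and \eqref{eq:frame}. Put
\[
B_j=\sum_{i\in I}(\Gamma^{-1})_{ji}\,p_iq_i^T,\qquad B^S=\sum_{j\in S}\beta_j^SB_j.
\]
Then $p_i^TB_jq_i=\one\{i=j\}$, so $B^S$ satisfies the required equations.

For a unit vector $v$, let $D_v$ be the matrix with rows $\ip{p_i}vq_i^T$, $i\in I$. The rows of $\Gamma^{-1}D_v=D_v+(\Gamma^{-1}-\Id)D_v$ are the $v^TB_j$. Since $\|D_v\|_F\leq Cm^{0.05}$ by \eqref{eq:frame},
\begin{equation}\label{eq:var}
\Bigl(\sum_{j\in S}|B_j^Tv|^2\Bigr)^{1/2}
\leq\Bigl(\sum_{j\in S}\ip{p_j}v^2\Bigr)^{1/2}+2m^{-0.1}\|D_v\|_F\leq C(1+|S|/m)^{1/2}.
\end{equation}
By symmetry, the same bound holds with $B_j$ in place of $B_j^T$.

Now multiply the $p_j$ by independent uniform signs $s_j$. This preserves their joint law and the events \eqref{eq:gram} and \eqref{eq:frame}, and it turns $B_j$ into $s_jB_j$. We use the following inequality \cite[Thm 1.5]{tropp}. If $A_j$ are fixed $\bar m\times\bar m$ matrices, and $\varsigma>0$ is such that $\|\sum A_jA_j^T\|$ and $\|\sum A_j^TA_j\|$ are at most $\varsigma^2$, then
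\[
\P\Bigl\{\Bigl\|\sum s_jA_j\Bigr\|>T\varsigma\Bigr\}\leq2\bar m\,e^{-T^2/2}.
\]
Take $A_j=\beta_j^SB_j$. By \eqref{eq:var}, we may take $\varsigma=C(1+|S|/m)^{1/2}\max_j|\beta_j^S|$, the case $\beta^S=0$ being trivial. The right-hand side is at most $2m^{-7}$, so a union bound over the sets $S$ completes the proof. \qed

\end{document}
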